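\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}

\title{A Short Convergence Proof for Anderson-Accelerated\\
Distributed Optimization over Time-varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Liu and Wu for the
Fenchel dual gradient method with Anderson acceleration (FDGM-AA). Their theorem
provides an $O(1/k)$ dual rate and $O(1/\sqrt{k})$ primal rates on $B$-connected
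networks. Its original proof combines several estimates on nodes and edges over
windows of $B$ iterations. We replace them with one inequality for a single
iteration, which involves only the disagreement between the two ends of each edge.
The edges can then be treated independently, and the constant in the theorem is
the total weight in one Cauchy--Schwarz inequality. All three bounds are obtained
with the original assumptions and constants. The argument also improves the
dependence on $B$ for cyclic schedules and shows that one of the two safe-guard
tests can be omitted.
\end{abstract}

\section{Introduction}

In distributed learning and resource allocation, the nodes of a network often have
to minimize a sum of private costs while their communication links come and go. If
the costs are strongly convex, the Fenchel dual of this task is smooth, even when
the nodes have different constraints. It can be solved by letting neighbors
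transfer dual variables to one another.

Such transfer schemes were studied on fixed graphs by Xiao and Boyd \cite{XB} and
on time-varying graphs by Lakshmanan and de Farias \cite{LF}. For scalar variables,
Doan and Olshevsky \cite{DO} obtained a convergence time quadratic in the number of
nodes, with an analysis that sorts the nodes by their derivatives. Wu and Lu
\cite{WL} treated vector variables and introduced the Fenchel dual gradient method
(FDGM). Liu and Wu \cite{LW} added safe-guarded Anderson acceleration \cite{And} on
each edge and proved convergence rates for the resulting FDGM-AA. Their proof, which
adapts that of \cite{WL}, is the only earlier one we know and is the work closest
to ours. Rates of the same order hold for block coordinate descent \cite{BT,HWRL},
but those results concern steps that minimize a prescribed block model, and their
constants involve the number of blocks.

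The difficulty is that an iteration makes progress only on the edges that are active
at that time, whereas the dual error is controlled by the disagreements on a
connected graph at one common time. In \cite{LW}, each disagreement is split into
its value when the edge is active and the drifts of its two endpoints. These parts
are estimated separately over a window of $B$ iterations and then recombined. We
show instead that every iteration pays both for the disagreement on the active
edges and for the \emph{change} of the disagreement on all edges of the window.
What remains is to telescope one sequence of vectors.

We make two contributions. The first is a proof of the main theorem of \cite{LW} at
full strength that uses none of the lemmas of \cite{LW,WL}. The second is a pair of
refinements that can be read off from this proof. Several ingredients are
inherited. Comparing an edge or block with the time at which it is updated is an
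idea from \cite{LF,WL,HWRL}, and the bound on the step length in \eqref{eq:step}
appears in \cite{LW}. The passage from sufficient descent to a rate through the
reciprocal of the error is classical; see, e.g., \cite{BT,DO}. A weighted
Cauchy--Schwarz inequality along a path is the familiar device behind Poincar\'e
inequalities on graphs \cite{DS}.

Section~\ref{sec:pre} sets up the problem and its dual. Section~\ref{sec:alg}
recalls the algorithm and states the one-step inequality. Section~\ref{sec:conv}
contains the theorem and its refinements, and Section~\ref{sec:conc} closes the
paper. The proofs are in Appendices A--C.

\medskip\noindent
\textbf{Notations and definitions:} Norms and inner products are Euclidean. A bold
letter such as $\bx\in\R^{nd}$ stacks $n$ blocks $x_1,\ldots,x_n\in\R^d$. We let
$S=\{\bw\mid\sum_i w_i=0\}$ and write $P$ for the orthogonal projection onto $S$.
Thus $S^\perp=\{\bx\mid x_1=\cdots=x_n\}$. We use the Cauchy--Schwarz inequality in
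the form
\begin{equation}\label{eq:CS}
\Big\|\sum_\ell z_\ell\Big\|^2\le
\Big(\sum_\ell\rho_\ell\Big)\sum_\ell\frac{\|z_\ell\|^2}{\rho_\ell},
\qquad z_\ell\in\R^d,\ \rho_\ell>0 .
\end{equation}

\section{Consensus Optimization and Preliminaries}\label{sec:pre}

\subsection{Problem and network}

The nodes $\V=\{1,\ldots,n\}$, $n\ge2$, hold functions
$f_i:\R^d\to\R\cup\{+\infty\}$ and wish to solve
\begin{equation}\label{eq:primal}
\min_{\bx\in S^\perp}\ F(\bx),\qquad F(\bx)=\sum_{i\in\V}f_i(x_i).
\end{equation}

\begin{assum}\label{as:convex}
There is $\mu>0$ such that every $f_i-\frac{\mu}{2}\|\cdot\|^2$ is convex, and
$\bigcap_{i}\operatorname{dom}f_i$ has an interior point.
\end{assum}

At iteration $k$ the nodes communicate over an undirected graph $(\V,\E^k)$, whose
edges we call \emph{active}. The neighbors of $i$ in this graph form the set
$\N_i^k$. Active edges carry weights such that
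\begin{equation}\label{eq:weights}
h_{ij}^k=h_{ji}^k\ge\underline h>0,\qquad \sum_{j\in\N_i^k}h_{ij}^k\le1 .
\end{equation}

\subsection{Preliminaries}\label{ssec:dual}

The following background is standard and is also the starting point of \cite{LW}.
The Fenchel dual of \eqref{eq:primal} is
\begin{equation}\label{eq:dual}
\min_{\bw\in S}\ D(\bw),\qquad
D(\bw)=\max_{\bx}\ \{\langle\bw,\bx\rangle-F(\bx)\}=\sum_{i\in\V}d_i(w_i),
\end{equation}
where $d_i$ is the conjugate of $f_i$. As in \cite{LW}, the maximum is taken to be
attained, which is automatic for closed $f_i$. By strong convexity of $F$, the
convex function $D$ is differentiable, $\nabla D(\bw)$ is the maximizer in
\eqref{eq:dual}, and $\nabla D$ is Lipschitz with constant $L=1/\mu$
\cite[Corollary~4.21 and Theorem~5.26]{Beck}. In particular,
$D(\bw+\bv)\le D(\bw)+\langle\nabla D(\bw),\bv\rangle+\frac L2\|\bv\|^2$
\cite[Lemma~5.7]{Beck}.

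Moreover, $D$ has compact sublevel sets in $S$, and the solutions $\bx^\star$,
$\bw^\star$ and optimal values $F^\star$, $D^\star$ of \eqref{eq:primal} and
\eqref{eq:dual} satisfy
\begin{equation}\label{eq:duality}
\bx^\star=\nabla D(\bw^\star),\qquad F^\star=-D^\star .
\end{equation}
For completeness we recall why (cf.\ \cite{WL}). By Assumption~\ref{as:convex},
$F$ is bounded above by some $M$ on a ball of radius $r>0$ centered in $S^\perp$.
Hence $D(\bw)\ge r\|\bw\|-M$ on $S$, which gives compactness and a minimizer
$\bw^\star$. The point $\nabla D(\bw^\star)$ lies in $S^\perp$ and minimizes
$F-\langle\bw^\star,\cdot\rangle$. This function equals $F$ on $S^\perp$, so
\eqref{eq:duality} follows.

\section{The Algorithm and Its Descent Property}\label{sec:alg}

\subsection{FDGM-AA in terms of transfers}

Fix $\bw^0\in S$, a step-size $\beta>0$, and constants $c_1,c_2>0$. The primal
iterate, and the \emph{disagreement} between any two nodes $i$ and $j$, are
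\[
\bx^k=\nabla D(\bw^k),\qquad g_{ij}^k=x_i^k-x_j^k .
\]
Iteration $k$ of FDGM-AA \cite[Algorithm~1]{LW} consists of three steps.

\medskip\noindent
\textbf{Step 1: Anderson candidate.} Each active edge $\{i,j\}$ keeps a set of
recent iterations $t$, including $k$, at which it was active. It chooses
coefficients $(\alpha_t)$ and $(\alpha'_t)$, each family summing to one, that
minimize the norm of $p=\sum_t(\alpha_tx_i^t-\alpha'_tx_j^t)$ subject to
$\sum_t(\alpha_tw_i^t+\alpha'_tw_j^t)=w_i^k+w_j^k$. The proposed displacements of
$w_i^k$ and $w_j^k$ are
\[
\bar u_{ij}=\sum_t\alpha_tw_i^t-\beta p-w_i^k,\qquad
\bar u_{ji}=\sum_t\alpha'_tw_j^t+\beta p-w_j^k .
\]
The constraint gives $\bar u_{ji}=-\bar u_{ij}$, which is all we need from this
step.

\medskip\noindent
\textbf{Step 2: safe-guard.} The \emph{transfer} on the edge is
$u_{ij}^k=\bar u_{ij}$ if
\begin{equation}\label{eq:test}
-\langle g_{ij}^k,\bar u_{ij}\rangle-L\|\bar u_{ij}\|^2\ \ge\
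\max\big\{c_1\|g_{ij}^k\|^2,\ 2c_2\|\bar u_{ij}\|^2\big\},
\end{equation}
and $u_{ij}^k=-\beta g_{ij}^k$ otherwise. This is the test \cite[(18)]{LW} after
substituting $\bar u_{ji}=-\bar u_{ij}$. It is symmetric in $i$ and $j$, so
$u_{ji}^k=-u_{ij}^k$ in both cases.

\medskip\noindent
\textbf{Step 3: aggregation.} Every node sets
\begin{equation}\label{eq:update}
w_i^{k+1}=w_i^k+\sum_{j\in\N_i^k}h_{ij}^ku_{ij}^k .
\end{equation}
The transfers cancel in pairs, so $\bw^k\in S$ for all $k$.

\subsection{A one-step inequality}

As in \cite{LW}, let $\theta_1=\min\{\beta(1-\beta L),c_1\}$ and
$\theta_2=\min\{(1/\beta-L)/2,c_2\}$. In the next lemma, the edges of $\E$ need not
be active.

\begin{lem}\label{lem:energy}
Let Assumption~\ref{as:convex} and \eqref{eq:weights} hold, and let
$\beta\in(0,1/L)$. Let $(\V,\E)$ be any graph whose degrees are at most $\eta$,
where $\eta\ge1$, and put $a=3/(\underline h\theta_1)$ and $b=3L^2\eta/\theta_2$.
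Then, for every $t\ge0$,
\begin{equation}\label{eq:energy}
D(\bw^t)-D(\bw^{t+1})\ \ge\
\sum_{\{i,j\}\in\E^t}\frac{\|g_{ij}^t\|^2}{a}
+\sum_{\{i,j\}\in\E}\frac{\|g_{ij}^t-g_{ij}^{t+1}\|^2}{b}.
\end{equation}
\end{lem}
\begin{proof}
See Appendix A.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

To obtain rates, we need the edge sets $\tilde\E^k=\E^k\cup\cdots\cup\E^{k+B-1}$ to
connect the nodes.

\begin{assum}[$B$-connectivity]\label{as:connect}
For some integer $B\ge1$, all the graphs $(\V,\tilde\E^k)$, $k\ge0$, are connected.
\end{assum}

A \emph{window} is a set of iterations $\{k,\ldots,k+B-1\}$ with $k$ a multiple of
$B$. Among the graphs $(\V,\tilde\E^k)$ of all windows, let $\tilde\eta$ be the
largest degree and $\underline\lambda$ the smallest nonzero Laplacian eigenvalue.
There are finitely many graphs on $\V$, so $\underline\lambda>0$. Let $R_0$ be the
diameter of the compact set $S_0=\{\bw\in S\mid D(\bw)\le D(\bw^0)\}$, and write
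$e_k=D(\bw^k)-D^\star$ for the dual error.

\begin{thm}[Liu and Wu {\cite[Theorem~5]{LW}}]\label{thm:main}
Let Assumptions~\ref{as:convex} and~\ref{as:connect} and \eqref{eq:weights} hold,
let $\beta\in(0,1/L)$, and put
$\tau=\frac{3BL^2\tilde\eta}{\theta_2}+\frac{3}{\underline h\theta_1}$. For every
$k\ge0$, the iterates of FDGM-AA satisfy
\begin{align}
e_k&\le\frac{\tau R_0^2\,e_0}{\tau R_0^2+\underline\lambda\lfloor k/B\rfloor e_0},
\label{eq:rate}\\
\|\bx^k-\bx^\star\|&\le\sqrt{2Le_k},\label{eq:dist}\\
|F(\bx^k)-F^\star|&\le(R_0+\|\bw^0\|)\sqrt{2Le_k}.\label{eq:value}
\end{align}
If $R_0=0$, then $\bw^0$ is optimal and the fraction in \eqref{eq:rate} is read as
zero.
\end{thm}
\begin{proof}
See Appendix B.
\end{proof}

The proof explains the constant, which is $\tau=a+Bb$. Think of the right-hand side
of \eqref{eq:energy} as the power dissipated in resistors of sizes $a$ and $b$. The
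disagreement on an edge passes through one resistor $b$ for each iteration that the
edge waits, and through one resistor $a$ when it becomes active. Resistances in
series add.

\begin{rem}[Comparison with the original proof]
The core of the proof in \cite{LW} is the three-term splitting (28), the three
estimates (29), (30), (32) over a window, and their recombination. Here that work
is done by \eqref{eq:series}, a statement about a single edge. The drift of a node
over several iterations is never estimated. We also do not evaluate the $d_i$ at
the intermediate points $w_i^k+u_{ij}^k$, so the passage through local function
values in \cite[(20) and (26)]{LW} is replaced by one use of the smoothness of $D$.
The primal bounds come from the minimizing property of $\bx^k$, without the
projection estimates \cite[(36)--(37)]{LW}.
\end{rem}

Two refinements need no new estimates. Let $N$ be the least integer with the
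following property: in every window, each edge $\{i,j\}$ of the window first becomes
active after at most $N$ iterations of that window in which $i$ or $j$ has a
neighbor. Clearly $N\le B-1$.

\begin{cor}\label{cor:refine}
Theorem~\ref{thm:main} remains true, even for $c_2=0$, with $\tau$ replaced by
\[
\tau'=\frac{3NL^2\tilde\eta}{\max\{\theta_2,\ \theta_1L^2/2\}}
+\frac{3}{\underline h\theta_1}.
\]
\end{cor}
\begin{proof}
See Appendix C.
\end{proof}

Thus the $c_2$ part of the test \eqref{eq:test} is not needed for rates of these
orders. Also, if no edge is active twice in a window, as in the cyclic schedules
used in the experiments of \cite{LW}, then $N\le2(\tilde\eta-1)$, because an edge
meets at most that many other edges. With the other parameters fixed, the number of
iterations that guarantees a given accuracy is then linear in $B$, whereas
Theorem~\ref{thm:main} gives a quadratic bound.

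\begin{rem}
Liu and Wu also mention a variant \cite[(17)]{LW} in which the left-hand side of
\eqref{eq:test} is replaced by the actual decrease of $d_i+d_j$.
Theorem~\ref{thm:main} holds for it too. In Appendix A, take
$q_{ij}=d_i(w_i)+d_j(w_j)-d_i(w_i+u_{ij})-d_j(w_j-u_{ij})$. Then \eqref{eq:edge}
holds by the test for an accepted candidate and by smoothness for the fallback.
Convexity of the $d_i$ gives $D(\bw^t)-D(\bw^{t+1})\ge\sum_{\E^t}h_{ij}q_{ij}$, and
the rest is unchanged.
\end{rem}

\section{Conclusion}\label{sec:conc}

We have derived the convergence rates of FDGM-AA from a one-step inequality for the
edge disagreements and a telescoping sum on each edge. The argument keeps the
constants of \cite{LW} and improves them when the nodes are often idle. It uses
nothing about the Anderson candidate except that the two displacements on an edge
cancel, so it applies to any other extrapolation rule with this property.

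\section*{Appendix A: Proof of Lemma~\ref{lem:energy}}

We omit the superscript $t$ on $g_{ij}$, $u_{ij}$ and $h_{ij}$. On every active
edge,
\begin{equation}\label{eq:edge}
q_{ij}:=-\langle g_{ij},u_{ij}\rangle-L\|u_{ij}\|^2
\ \ge\ \max\big\{\theta_1\|g_{ij}\|^2,\ 2\theta_2\|u_{ij}\|^2\big\}.
\end{equation}
For an accepted candidate this follows from \eqref{eq:test}, and for
$u_{ij}=-\beta g_{ij}$ we have
$q_{ij}=\beta(1-\beta L)\|g_{ij}\|^2=(1/\beta-L)\|u_{ij}\|^2$.

Let $\bv=\bw^{t+1}-\bw^t$. From \eqref{eq:update},
\begin{equation}\label{eq:step}
\langle\bx^t,\bv\rangle=\sum_{\{i,j\}\in\E^t}h_{ij}\langle g_{ij},u_{ij}\rangle,
\qquad
\|\bv\|^2\le2\sum_{\{i,j\}\in\E^t}h_{ij}\|u_{ij}\|^2 .
\end{equation}
Both use $u_{ji}=-u_{ij}$, and the inequality is \eqref{eq:CS} at each node with
the weights \eqref{eq:weights}. Now apply smoothness, \eqref{eq:step}, and
\eqref{eq:edge} with $\max\{y,z\}\ge\frac13y+\frac23z$:
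\[
D(\bw^t)-D(\bw^{t+1})\ \ge\ -\langle\bx^t,\bv\rangle-\frac L2\|\bv\|^2
\ \ge\sum_{\{i,j\}\in\E^t}h_{ij}q_{ij}
\ \ge\sum_{\{i,j\}\in\E^t}\frac{\|g_{ij}\|^2}{a}+\frac{2\theta_2}{3}\|\bv\|^2 .
\]
This implies \eqref{eq:energy}, because the degree bound and the Lipschitz
continuity of $\nabla D$ give
\[
\sum_{\{i,j\}\in\E}\|g_{ij}^t-g_{ij}^{t+1}\|^2
\le2\eta\|\bx^t-\bx^{t+1}\|^2\le2\eta L^2\|\bv\|^2
=b\cdot\frac{2\theta_2}{3}\|\bv\|^2 . \tag*{$\square$}
\]

\section*{Appendix B: Proof of Theorem~\ref{thm:main}}

\textbf{Part 1: the dual bound.} Consider the window starting at $k$, and use
Lemma~\ref{lem:energy} with $\E=\tilde\E^k$ and $\eta=\tilde\eta$, so that
$\tau=a+Bb$. The lemma shows that $(e_t)$ is non-increasing, so all dual iterates
lie in $S_0$.

An edge $\{i,j\}\in\tilde\E^k$ is active at some time $s$ of the window. Apply
\eqref{eq:CS} to $g_{ij}^k=g_{ij}^s+\sum_{t=k}^{s-1}(g_{ij}^t-g_{ij}^{t+1})$ with
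the weights $a,b,\ldots,b$, whose sum is at most $\tau$:
\begin{equation}\label{eq:series}
\frac{\|g_{ij}^k\|^2}{\tau}\ \le\ \frac{\|g_{ij}^s\|^2}{a}
+\sum_{t=k}^{s-1}\frac{\|g_{ij}^t-g_{ij}^{t+1}\|^2}{b}.
\end{equation}
The terms on the right are among those that the edge $\{i,j\}$ contributes to
\eqref{eq:energy} during the window. Their sum over all edges is therefore at most
$e_k-e_{k+B}$.

By convexity and $\bw^k-\bw^\star\in S$, we have
$e_k\le\langle\bx^k,\bw^k-\bw^\star\rangle\le R_0\|P\bx^k\|$. Hence
\[
\underline\lambda\,e_k^2\ \le\ R_0^2\,\underline\lambda\|P\bx^k\|^2
\ \le\ R_0^2\sum_{\{i,j\}\in\tilde\E^k}\|g_{ij}^k\|^2
\ \le\ \tau R_0^2\,(e_k-e_{k+B}),
\]
where the middle step holds because the sum is the Laplacian quadratic form of a
connected graph, evaluated at $\bx^k$. If $e_{k+B}>0$, then $R_0>0$, and dividing
by $e_ke_{k+B}\le e_k^2$ gives
$1/e_{k+B}-1/e_k\ge\underline\lambda/(\tau R_0^2)$. For any $K$ with $e_K>0$,
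summing over the first $\lfloor K/B\rfloor$ windows and using monotonicity gives
$1/e_K\ge1/e_0+\underline\lambda\lfloor K/B\rfloor/(\tau R_0^2)$. This is
\eqref{eq:rate} at iteration $K$. If $e_K=0$, there is nothing to prove.

\medskip\noindent
\textbf{Part 2: the primal bounds.} Let $k\ge0$ be arbitrary. The $\mu$-strongly
convex function $F-\langle\bw^k,\cdot\rangle$ attains its minimum $-D(\bw^k)$ at
$\bx^k$. Its value at $\bx^\star$ is $F^\star=-D^\star$, since
$\bw^k\perp\bx^\star$. Thus $\frac\mu2\|\bx^k-\bx^\star\|^2\le e_k$, which is
\eqref{eq:dist}. Finally, $\bw^\star$ and $\bw^k$ are subgradients of $F$ at
$\bx^\star$ and $\bx^k$, so
\[
\langle\bw^\star,\bx^k-\bx^\star\rangle\ \le\ F(\bx^k)-F^\star\ \le\
\langle\bw^k,\bx^k-\bx^\star\rangle .
\]
Both lie in $S_0$ and so have norm at most $R_0+\|\bw^0\|$. Hence \eqref{eq:value}
follows from \eqref{eq:dist}. \hfill$\square$

\section*{Appendix C: Proof of Corollary~\ref{cor:refine}}

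Inequality \eqref{eq:edge} also holds when $c_2=0$. It gives $q_{ij}\ge0$, so
$L\|u_{ij}\|^2\le\|g_{ij}\|\,\|u_{ij}\|$, and hence
$q_{ij}\ge\theta_1\|g_{ij}\|^2\ge\theta_1L^2\|u_{ij}\|^2$. We may therefore replace
$\theta_2$ by $\max\{\theta_2,\theta_1L^2/2\}$ in \eqref{eq:edge} and in the
definition of $b$. In \eqref{eq:series}, let $s$ be the first time in the window at
which $\{i,j\}$ is active. The increment $g_{ij}^t-g_{ij}^{t+1}$ vanishes when
neither $i$ nor $j$ has a neighbor at time $t$. After these zero terms are
discarded, the weights sum to at most $a+Nb=\tau'$. The rest of Appendix B is
unchanged. \hfill$\square$

\end{document}
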